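# Adaptive Incentive Design in O(log n) Rounds for Bounded Polynomial Games with Lipschitz Equilibria

Claude

*Autonomous unpublished manuscript*

Abstract— **A planner who learns agents' costs from their equilibrium responses needs those responses to be informative. Existing excitation guarantees for nonlinear games degrade exponentially with the number $n$ of agents. We remove this dependence for games on $[-1,1]^n$ whose marginal costs are bounded Lipschitz polynomials of fixed degree and whose Nash equilibrium is unique and Lipschitz in the incentive, with all bounds independent of $n$. Costs are convex in each agent's own action and may carry independent Gaussian shocks of known variance. Monotonicity is not assumed. We prove that Gaussian incentives excite all centered polynomial regressors with a constant independent of $n$. It follows that $s$-sparse types are identified from $O(s\log n)$ rounds, at a rate that is minimax optimal for $s\le\sqrt n$. Without any sparsity, we construct a switching law that brings the per-agent average regret below any fixed level, up to a multiple of the shock variance, within $O(\log n)$ rounds.**

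## I. INTRODUCTION

In incentive design, a planner announces payments so that self-interested agents choose a desired outcome [1]. When the agents' costs are private, Ratliff and Fiez [2] proposed to estimate them from repeated observations of Nash equilibria (NE), under a persistence of excitation assumption. In applications such as electricity pricing and road tolling, agents are numerous and a round may last a day. The usefulness of this approach therefore depends on how the number of rounds grows with the number $n$ of agents.

Vasileiou, Zhang and Zhang [3] showed that Gaussian incentives supply the required excitation in quadratic games, with an explicit constant whose exponents grow with $n$ and with the number of kernels. They later treated uncoupled polynomial costs [4] and diagonally strongly monotone polynomial games with compact action sets [5], obtaining cumulative regret $O(\sqrt k\log k)$ over $k$ rounds of a fixed game. The excitation constant in [5, Lemma 4] is at most the probability that all agents respond in the interior of their action sets. This is exponentially small in $n$ even for identical uncoupled agents. Related work establishes excitation for linear network dynamics [6] and for analytic regressors [7], or obtains logarithmic sample complexity by assuming an incoherence condition on the data [8]. In strongly monotone games a fixed target can also be reached without learning, by feedback on the tracking error (compare [9]). Such feedback can be unstable in other games.

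This work makes three contributions, for bounded polynomial games with a unique Lipschitz equilibrium response (Assumptions 1–2). First, Gaussian incentives are persistently exciting with a constant independent of $n$ (Theorem 1). Second, logarithmically many rounds identify sparse types, with a matching lower bound, and estimate arbitrary marginal costs in mean square (Theorems 2–3). Third, logarithmically many rounds steer every such game to any target, up to a fixed per-agent error and the noise level (Theorem 4). This needs neither sparsity nor monotonicity, although a game of degree $d$ has order $n^{d+1}$ unknown coefficients.

The main tool is a dimension-free Markov–Bernstein inequality for the law of the equilibrium. Inequalities of this type are known for Gaussian and product measures [10]–[12]. The equilibrium law is generally neither, and it charges the faces of the cube. We use the divergence identity of Malliavin calculus [13] along a vector field that preserves the equilibrium conditions. Our estimators adapt the Dantzig selector [14], the small-ball method [15], and Eskenazis and Ivanisvili's use of the Bohnenblust–Hille inequality for learning under the uniform measure [16]. Extrapolating in the fraction of treated agents comes from staggered rollout designs [17]. There the experimenter sets treatments directly, whereas here the agents must be steered to them.

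## II. PROBLEM FORMULATION AND DIMENSION-FREE EXCITATION

There are $n\ge2$ agents with joint action $x\in\mathcal X=[-1,1]^n$. Agent $i$ minimizes $\ell_i(x)+z_ix_i$, where the nominal cost $\ell_i$ is convex in $x_i$. As in [5], marginal costs are polynomials of degree at most $d\ge1$:

$$F_i(x):=\partial_i\ell_i(x)=\theta_i^{*\top}\phi(x),\qquad \phi(x)=(x^\alpha)_{|\alpha|\le d}\in\mathbb R^m,\quad m=\tbinom{n+d}{d}.$$

The *types* $\theta_i^*$ are unknown. A profile $x$ is a NE for $z$ if and only if, for every $i$,

$$F_i(x)+z_i\ \begin{cases}=0,&|x_i|<1,\\ \le0,&x_i=1,\\ \ge0,&x_i=-1.\end{cases}\tag{1}$$

We write $|\cdot|$ for the Euclidean norm of a vector or array, $|\cdot|_q$ for the $\ell_q$ norm, and $DF$ for the Jacobian.

**Assumption 1.** *For a known $L\ge1$:*

*(i) $|F_i(x)|\le L$ and $\|DF(x)\|_{\rm op}\le L$ for all $i$ and all $x\in\mathcal X$;*

*(ii) every $z\in\mathbb R^n$ has a unique NE $x^*(z)$, and $x^*$ is $L$-Lipschitz.*

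**Assumption 2.** *After issuing the incentive $p_k$, the planner observes $x_{k+1}=x^*(p_k+w_k)$. The unobserved shock $w_k\sim\mathcal N(0,\tau^2\mathbb I)$ is independent of $p_k$ and of the past, and $\tau\in[0,1]$ is known.*

**Remark.** *Part (ii) is the property of the response invoked in [3]. It follows from the monotonicity assumed in [5] and is strictly weaker (Section IV). The case $\tau=0$ is the observation model of [3]. We do not treat unbounded actions or non-Gaussian shocks.*

A *probe* with center $\bar p\in[-L,L]^n$ and size $\sigma\in(0,1]$ is the incentive

$$p=\bar p+\zeta,\qquad \zeta_j\sim\mathcal N(0,\sigma_j^2),\qquad \sigma_j=\begin{cases}1&\text{with probability }\sigma^2,\\ \sigma&\text{otherwise,}\end{cases}\tag{2}$$

drawn independently across agents. The *standard probe* has $\bar p=0$ and $\sigma=1$. It is the exploratory incentive $\mathcal N(0,\mathbb I)$ of [3]. Smaller probes are needed in Section III.

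Throughout, $C$ and $c$ are positive constants depending only on $(d,L)$, the exponent $a>0$ depends only on $d$, and $K$ denotes a quantity $C\sigma^{-a}$. Their values may change between occurrences. None depends on $n$.

Let $Z=p+w$ and let $X=x^*(Z)$ be the response to a probe. Put $\|f\|_q=(E|f(X)|^q)^{1/q}$ and $\|f\|=\|f\|_2$. The indicator $I_i=\mathbf 1\{|X_i|<1\}$ marks the rounds in which (1) gives an equation for agent $i$. For a polynomial $f$ of degree at most $d$, define

$$\beta(f)=\big(E[\partial^\alpha f(X)]/\alpha!\big)_{|\alpha|\le d}\in\mathbb R^m .$$

This map is triangular and invertible. The *centered monomials* $\psi=(\psi_\alpha)$ are defined by $\beta(\psi_\alpha)=e_\alpha$. The first ones are $1$, then $x_j-EX_j$, then $(x_j-EX_j)(x_l-EX_l)-\operatorname{Cov}(X_j,X_l)$.

**Theorem 1.** *Let Assumptions 1–2 hold and let $X$ be the response to a probe (2). For every agent $i$ and every polynomial $f$ of degree at most $d$,*

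$$K^{-1}|\beta(f)|^2\le\|I_if\|^2\le\|f\|^2\le C|\beta(f)|^2,\tag{3}$$

$$\|f\|_4^2+\sum_{r=0}^d\|\nabla^rf\|^2\le K\|I_if\|^2 .\tag{4}$$

*In particular,*

$$K^{-1}\mathbb I\preceq E[I_i\,\psi(X)\psi(X)^\top]\preceq C\,\mathbb I,\qquad E[I_i\,\phi(X)\phi(X)^\top]\succeq (Km)^{-1}\mathbb I .$$

The bounds are uniform in $\bar p$, so they also hold conditionally when the center depends on the past. The factor $1/m$ for uncentered monomials cannot be improved (Section IV).

Since $X$ depends on the shock, regressing $-p_i$ on $\phi(X)$ is biased. For Gaussian inputs a rescaling removes the bias, in the spirit of [18]. The planner computes

$$y_i=-\bar p_i-(1+\tau^2/\sigma_i^2)\zeta_i=-Z_i+\nu_i,\qquad \nu_i=w_i-(\tau^2/\sigma_i^2)\zeta_i .$$

Given $(\sigma_j)_j$, the vectors $\nu$ and $Z$ are jointly Gaussian and uncorrelated, hence independent. By (1),

$$I_iy_i=I_i\big(F_i(X)+\nu_i\big),\tag{5}$$

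where, given $Z$ and $(\sigma_j)_j$, the noise $\nu_i$ is centered Gaussian with variance at most $2\tau^2/\sigma^2$.

Let $E_k$ denote the average over $k$ independent probes. Define the weighted norm $|\theta|_*=\sum_\alpha(5d)^{|\alpha|}|\theta_\alpha|$. For $\delta\in(0,1)$, let $\hat\theta_i$ solve the linear program

$$\min_\theta|\theta|_*\quad\text{s.t.}\quad \big|E_k[I_i\phi\,(y_i-\theta^\top\phi)]\big|_\infty\le\lambda:=2\tau\sqrt{\log(4nm/\delta)/k}.\tag{6}$$

**Theorem 2.** *Let Assumptions 1–2 hold, and let every type have at most $s$ nonzero entries.*

*(a) After $k\ge Cs\log(n/\delta)$ standard probes, with probability at least $1-\delta$,*

$$\max_i|\hat\theta_i-\theta_i^*|_1\le C\tau s\sqrt{\log(n/\delta)/k}.$$

*(b) Let $L\ge2$ and $2\le s\le n/16$. For every adaptive incentive law and every estimator using $k$ rounds, there is such a game in which, with probability at least $1/3$,*

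$$|\hat\theta_1-\theta_1^*|_1\ge c\min\big\{1,\ \tau s\sqrt{\log(n/s)/k}\big\}.$$

For $s\le\sqrt n$ and $k\ge Cs^2\log n$, no adaptive exploration therefore improves on standard probes by more than a constant factor in the worst case. If $\tau=0$, recovery in (a) is exact, and the planner can then implement every target exactly.

For types that are not sparse, let $\hat F_i=\theta^\top\phi$, where $\theta$ solves

$$\min_{|\theta|_1\le R}E_k[I_i(y_i-\theta^\top\phi)^2],\qquad R=C_0(k/\log n)^{(d-1)/(4d)},\tag{7}$$

and $C_0=C_0(d,L)$ is sufficiently large.

**Theorem 3.** *Let Assumptions 1–2 hold. After $k\ge\log n$ probes with a common center and size,*

$$E\max_i\sum_{r=0}^d\|\nabla^r(\hat F_i-F_i)\|^2\le K\Big(\frac{\log n}{k}\Big)^{1/(2d)},$$

*where the norms refer to a fresh probe with the same center and size.*

## III. INCENTIVE DESIGN WITH LOGARITHMIC LEARNING TIME

Given a target $x^\dagger\in\mathcal X$, we use the average regret of [3],

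$$\mathcal R_k=\frac1k\sum_{t=0}^{k-1}|x_{t+1}-x^\dagger|^2 .$$

The incentive $-F(x^\dagger)$ implements the target, but Theorem 3 does not determine it. A term such as $n^{-1}\sum_jx_j$ is almost constant under probing and may take a quite different value at $x^\dagger$. We recover such terms by holding most agents at the boundary, steering a small random fraction to their targets, and extrapolating in that fraction.

For $\xi\in\{0,1\}^n$, let $h(\xi)$ be the profile with $h_j=x_j^\dagger$ if $\xi_j=1$ and $h_j=1$ otherwise. Define

$$\mathcal D_jf(x)=f(x_j^\dagger,x_{-j})-f(1,x_{-j}),\qquad \mathcal D_A=\prod_{j\in A}\mathcal D_j,\qquad \mathcal DF=(\mathcal D_AF_i)_{i\le n,\ |A|\le d}.$$

Lemma 5 below shows that $\mathcal DF$ is $H$-Lipschitz for some $H=H(d,L)\ge1$. For independent $\xi_j\sim\text{Bernoulli}(\rho)$, set

$$\Gamma(\rho)=E\,\mathcal DF(h(\xi)),\qquad \chi_A(\xi)=\prod_{j\in A}(\xi_j-\rho).$$

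The function $F_i(h(\xi))$ is multilinear of degree at most $d$ in $\xi$, with mixed derivatives $\mathcal D_AF_i(h(\xi))$. Expanding at $(\rho,\dots,\rho)$ gives

$$F_i(h(\xi))=\sum_{|A|\le d}\Gamma_{i,A}(\rho)\chi_A(\xi).\tag{8}$$

Moreover, $\Gamma_{i,\emptyset}(\rho)$ is a polynomial of degree at most $d$ in $\rho$, and $\Gamma_{i,\emptyset}(1)=F_i(x^\dagger)$.

An *exploration phase* with accuracy $\varepsilon\in(0,1]$ is built from three steps.

1. *Local experiment at $\bar p$.* Issue $\lceil C\varepsilon^{-a}\log n\rceil$ probes with center $\bar p$ and size $\varepsilon$, enough to make the bound of Theorem 3 at most $\varepsilon^2$. Compute $\hat F$. Issue one more probe, observe $X$, and return $Y=\mathcal D\hat F(X)$.

2. *Update at level $\rho$.* Given an estimate $\hat\Gamma$ of $\Gamma(\rho)$, draw $\lceil\varepsilon^{-2}\rceil$ fresh independent copies of $\xi$. For each, run a local experiment at
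$$\bar p_i=\begin{cases}-\operatorname{clip}_{[-L,L]}\big(\sum_A\hat\Gamma_{i,A}\chi_A(\xi)\big),&\xi_i=1,\\ -L,&\xi_i=0.\end{cases}\tag{9}$$
Replace $\hat\Gamma$ by the average of the returned arrays.

3. *Extrapolation.* Let $\rho_0=1/(8H^2L^2)$. At each level $\rho\in\{0,\rho_0/d,\dots,\rho_0\}$, start from $\hat\Gamma=0$ and perform $\lceil\log_2(1/\varepsilon)\rceil$ updates. Interpolate the $d+1$ values of $\hat\Gamma_{i,\emptyset}$ by a polynomial of degree at most $d$, and let $\hat f_i$ be its value at $\rho=1$.

The *switching law* runs in epochs of length $2^j$, $j\ge0$. Epoch $j$ begins with an exploration phase of accuracy $\min\{1,(2^{-j}\log n)^{b/2}\}$, cut off if the epoch ends first. It issues $p=-\hat f$ in its remaining rounds.

**Theorem 4.** *There is $b=b(d)\in(0,1)$ such that, under Assumptions 1–2, the switching law satisfies*

$$\frac{E\,\mathcal R_k}{n}\le C\Big(\frac{\log n}{k}\Big)^{b}+C\tau^2$$

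*for every target $x^\dagger\in\mathcal X$ and every $k\ge1$.*

Without shocks, per-agent regret $\varepsilon$ is thus reached after $\mathrm{poly}(1/\varepsilon)\log n$ rounds. A term of order $\tau^2$ is unavoidable even for the known game $F(x)=x$ with $x^\dagger=0$. Our constants grow rapidly with $d$ and $L$, and $b$ is small. The gain is in the dependence on $n$, and we do not claim an optimal rate in $k$.

## IV. EXAMPLES

In this section $\operatorname{clip}$ denotes projection onto $[-1,1]$, and $\tau=0$.

*A dense nonmonotone game.* Take three populations of $N$ agents with mean actions $u_1,u_2,u_3$. Let $F_i=x_i+3u_{g+1}$ for $i$ in population $g$, with indices modulo 3. At equilibrium $x_i=\operatorname{clip}(-z_i-3u_{g+1})$. Hence $u_g$ is a nonincreasing, 3-Lipschitz function of $u_{g+1}$, and this function is $N^{-1/2}$-Lipschitz in $z$. The composition around the cycle is nonincreasing, so its fixed point is unique and $13N^{-1/2}$-Lipschitz in $z$. Assumption 1 follows with $L=70$.

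Here $DF$ has the eigenvalues $1+3e^{\pm2\pi\mathrm i/3}$, whose real part is negative. No positive diagonal weighting makes the game monotone, and the feedback $p_{k+1}=p_k+\eta(x_{k+1}-x^\dagger)$ is unstable at interior targets for every $\eta>0$. Theorem 4 applies nonetheless.

*Uniqueness cannot be dropped from Theorem 1.* Let $n\ge16$ and $F_i=x_i-8u$, where $u$ is the mean action. Each cost is strongly convex in its own action, and Assumption 1(i) holds. Under a standard probe, at least $3n/4$ agents have $|p_i|\le3$, except with probability $e^{-cn}$. On that event, the map $u\mapsto n^{-1}\sum_i\operatorname{clip}(8u-p_i)$ preserves both $[\frac12,1]$ and $[-1,-\frac12]$, so each interval yields an equilibrium. Select the first if $p_1\le0$ and the second otherwise. Then $|x_1|=1$, so $EI_1\le e^{-cn}$ and (3) fails for $f=1$.

*The factor $1/m$ is sharp.* For $F_i=x_i-\frac12$ and standard probes, the $X_i$ are independent with a common mean $\mu>0$. The polynomial $f=\sum_{|A|=d}\prod_{j\in A}(x_j-\mu)$ has $\|f\|^2\le\binom nd$ and constant coefficient $(-\mu)^d\binom nd$. Hence $\lambda_{\min}(E[\phi\phi^\top])\le C/m$ for $n\ge d$.

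## V. PROOFS

### A. Proof of Theorem 1

The first lemma is a standard Markov-type bound.

**Lemma 1.** *Let $g$ be a polynomial of degree at most $d$ with values in a Euclidean space, and let $|g|\le G$ on $\mathcal X$. Then $|\nabla^rg(x)|\le CG$ and $|g(x+u+\mathrm iv)|\le CG$ for all $r\ge0$ and $x,u,v\in\mathcal X$.*

*Proof.* The polynomial $(t_0,t_1,t_2)\mapsto g(t_0x+t_1u+t_2v)$ is bounded by $G$ on the unit $\ell_1$ ball of $\mathbb R^3$. Testing against unit vectors and using equivalence of norms on trivariate polynomials, its coefficients have norm at most $CG$. This gives the second claim, and also $|Dg(x)u|\le CG$. Averaging the square over $u\in\{\pm1\}^n$ gives $|\nabla g(x)|\le CG$. Repeat with $\nabla g$ in place of $g$. ∎

For a fixed $u\in\mathbb R^n$, apply Lemma 1 to $x\mapsto DF(x)u$, which is bounded by $L|u|$. We obtain

$$|\nabla^r(DF(\cdot)u)(x)|\le C|u|,\qquad x\in\mathcal X,\ r\ge0.\tag{10}$$

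The operator bound in Assumption 1 thus controls higher derivatives in the Frobenius norm. This is what replaces monotonicity below.

**Lemma 2.** *For bounded Lipschitz $g:\mathbb R^n\to\mathbb R$ and $v:\mathbb R^n\to\mathbb R^n$, evaluated at $Z$,*

$$\operatorname{Var}g\le2E|\nabla g|^2,\qquad |E[\nabla g\cdot v]|^2\le E[g^2]\;E\big[\sigma^{-2}|v|^2+|Dv|^2\big].$$

*Proof.* Given $(\sigma_j)_j$, the $Z_j$ are independent Gaussians with means $\bar p_j$ and variances $\varsigma_j^2\in[\sigma^2,2]$.

In one dimension, apply the Gaussian Poincaré inequality [20] to the odd reflection about $\bar p_j$ of each half of $g-g(\bar p_j)$. This gives $E(g-g(\bar p_j))^2\le2E(g')^2$ for either variance, and hence for their mixture. Tensorization of the variance proves the first claim.

For the second, put $W=\sum_j\varsigma_j^{-2}(Z_j-\bar p_j)v_j-\operatorname{div}v$. Given $(\sigma_j)_j$, Gaussian integration by parts and the divergence identity [13, §1.3] give

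$$E[\nabla g\cdot v]=E[gW],\qquad EW^2=E\sum_j\varsigma_j^{-2}v_j^2+E\operatorname{tr}\big((Dv)^2\big).$$

Average over $(\sigma_j)_j$, use $\operatorname{tr}((Dv)^2)\le|Dv|^2$, and apply Cauchy–Schwarz. ∎

Since $x^*$ is $L$-Lipschitz, every polynomial $f$ satisfies

$$\|f-Ef\|^2\le2L^2\|\nabla f\|^2.\tag{11}$$

Let $\omega_j(x)=1-x_j^2$, and let $\omega^\gamma=\prod_j\omega_j^{\gamma_j}$ for a multi-index $\gamma$.

**Lemma 3.** *If $|\gamma|\le d+1$, then $\|\omega^\gamma\|\ge1/K$.*

*Proof.* The case $\gamma=0$ is trivial. Otherwise let $S$ be the support of $\gamma$, and fix $z_{-S}$. For any $x_S\in Q=[-\frac12,\frac12]^S$, the game among the other agents has a NE $x_{-S}$, by compactness and convexity. With $z_S=-F_S(x)\in[-L,L]^S$, the profile $x$ satisfies (1), so $x=x^*(z)$.

The $L$-Lipschitz map $z_S\mapsto x_S^*(z)$ therefore takes the set $\{z_S\in[-L,L]^S:x_S^*(z)\in Q\}$ onto $Q$. This set has volume at least $L^{-|S|}$. Each $Z_j$ has density at least $c\sigma^2$ on $[-L,L]$, so $P(X_S\in Q)\ge(c\sigma^2/L)^{|S|}$. On that event $\omega^\gamma\ge(3/4)^{d+1}$. ∎

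**Lemma 4.** *For all polynomials $g$ and $f$,*

$$\Big|E\sum_j\omega_j\,\partial_jf\,\partial_jg\Big|\le K\|g\|\big(\|\nabla f\|^2+\|\nabla^2f\|^2\big)^{1/2}.$$

*Proof.* Define $u_j=\omega_j\partial_jf$, $U(x)=-DF(x)u(x)$, and $v=U\circ x^*$. Fix $z$, and put $x=x^*(z)$ and

$$z_t=z+F(x)-F(x+tu(x)).$$

For small $|t|$, the move from $x$ to $x+tu(x)$ leaves boundary coordinates fixed and keeps interior coordinates interior. The vector $F+z$ is unchanged. By (1) and uniqueness, $x^*(z_t)=x+tu(x)$. The curve $z_t$ has velocity $v(z)$ at $t=0$. Hence, wherever $x^*$ is differentiable, which is almost everywhere,

$$\nabla(g\circ x^*)(z)\cdot v(z)=\nabla g(x)\cdot u(x).$$

We have $|v|\le L|\nabla f|$. By the product rule and (10),

$$|Dv|\le L|DU|\le C(|u|+|Du|)\le C(|\nabla f|+|\nabla^2f|).$$

Apply Lemma 2 to $g\circ x^*$ and $v$. ∎

*Proof of Theorem 1.* We show by induction on $r=0,\dots,d$ that

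$$\|f\|+\|\nabla f\|\le K\|\omega^\gamma f\|\qquad\text{if }\deg f\le r\text{ and }|\gamma|\le d+1-r.\tag{12}$$

The case $r=0$ is Lemma 3. For $r\ge1$, let $M^2=\|\nabla f\|^2+\|\nabla^2f\|^2$. Apply the induction hypothesis to $\partial_jf$ with multi-index $\gamma+e_j$, square, and sum over $j$. Since $0\le\omega_j\le1$,

$$M^2\le K\,E\sum_j\omega^\gamma\omega_j(\partial_jf)^2 .$$

Now $\omega^\gamma\omega_j\partial_jf=\omega_j\partial_j(\omega^\gamma f)+2\gamma_jx_j\omega^\gamma f$. Lemma 4 with $g=\omega^\gamma f$ and Cauchy–Schwarz give

$$E\sum_j\omega^\gamma\omega_j(\partial_jf)^2\le K\|\omega^\gamma f\|M+2(d+1)\|\omega^\gamma f\|\,\|\nabla f\|.$$

Thus $M\le K\|\omega^\gamma f\|$. By (11), the same bound holds for $\|f-Ef\|$. It also holds for $|Ef|$, by Lemma 3 and the inequality $|Ef|\,\|\omega^\gamma\|\le\|\omega^\gamma f\|+\|f-Ef\|$. This proves (12).

Take $r=d$ and $\gamma=e_i$, and note that $\omega_i\le I_i$. We get $\|f\|+\|\nabla f\|\le K\|I_if\|\le K\|f\|$. Applying this successively to the partial derivatives of $f$ and summing squares gives $\sum_r\|\nabla^rf\|^2\le K\|I_if\|^2$.

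For $T=\nabla^rf$, inequality (11) applied to $|T|^2$ gives $\|T\|_4^4\le\|T\|^4+8L^2\|T\|_4^2\|\nabla T\|_4^2$. Hence $\|T\|_4^2\le\|T\|^2+8L^2\|\nabla T\|_4^2$. Iterating over $r$ completes (4).

The lower bound in (3) follows from $|\beta(f)|^2\le\sum_r\|\nabla^rf\|^2$. The upper bound follows by iterating $\|\nabla^rf\|^2\le|E\nabla^rf|^2+2L^2\|\nabla^{r+1}f\|^2$, which is (11) applied entrywise.

Finally, let $f=\theta^\top\phi$. Then $\beta_\alpha(f)=\sum_{\gamma\ge\alpha}\binom\gamma\alpha E[X^{\gamma-\alpha}]\theta_\gamma$, so

$$|\beta(f)-\theta|_*\le\sum_\gamma\big((5d+1)^{|\gamma|}-(5d)^{|\gamma|}\big)|\theta_\gamma|\le(e^{1/5}-1)|\theta|_*\le\tfrac14|\theta|_* .\tag{13}$$

Therefore $|\theta|\le\frac43|\beta(f)|_*\le C\sqrt m\,|\beta(f)|$, which gives the last matrix bound. ∎

### B. Proof of Theorem 2

*(a)* By (5), a Gaussian tail bound and a union bound, every $\theta_i^*$ is feasible for (6) with probability at least $1-\delta/2$. Work on this event. Fix $i$, let $S$ be the support of $\theta_i^*$, and put $\Delta=\hat\theta_i-\theta_i^*$ and $f=\Delta^\top\phi$.

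Minimality gives $|\Delta|_*\le2|\Delta_S|_*$, and (13) gives $|\Delta_S|_*\le|\beta(f)_S|_*+\frac14|\Delta|_*$. With (3), for some $C_1=C_1(d,L)$,

$$|\Delta|_1\le|\Delta|_*\le4|\beta(f)_S|_*\le C_1\sqrt s\,\|I_if\|.\tag{14}$$

Let $\mathcal G_i$ be the class of functions $g=I_i\theta^\top\phi$ with $\|g\|=1$ and $|\theta|_1\le C_1\sqrt s$. By (4), $\|g\|_4\le C$ on this class. The Paley–Zygmund inequality then gives $E\min\{|g|,1\}\ge c_1$ for some $c_1=c_1(d,L)>0$.

The entries of $I_i\phi$ are bounded by one. Symmetrization, contraction and the maximal inequality for Rademacher sums [20] give

$$E\sup_{g\in\mathcal G_i}(E-E_k)\min\{|g|,1\}\le2C_1\sqrt{2s\log(2m)/k}.$$

By the bounded differences inequality, the supremum exceeds its mean by more than $\sqrt{\log(2n/\delta)/(2k)}$ with probability at most $\delta/(2n)$. Recall that $\log m\le d\log(n+1)$. For $k\ge Cs\log(n/\delta)$, with probability at least $1-\delta/2$, we therefore have $E_kg^2\ge c_1^2/4$ for all $i$ and all $g\in\mathcal G_i$.

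If $\Delta\ne0$, then (14) places $I_if/\|I_if\|$ in $\mathcal G_i$. Since both $\hat\theta_i$ and $\theta_i^*$ are feasible,

$$\tfrac14c_1^2\|I_if\|^2\le E_k[I_if^2]\le2\lambda|\Delta|_1\le2\lambda C_1\sqrt s\,\|I_if\|.$$

Substituting in (14) gives $|\Delta|_1\le Cs\lambda$.

*(b)* We may assume $\tau>0$. Among agents $2,\dots,n$, take $s-1$ disjoint blocks of size $q=\lfloor n/s\rfloor\ge16$. Draw $J_r$ uniformly from block $r$, independently. Set $F_j=x_j$ for $j\ge2$ and

$$F_1=x_1+\eta\sum_rx_{J_r},\qquad\eta=\min\Big\{\frac1{2s},\ \tau\sqrt{\frac{\log q}{2k}}\Big\}.$$

These games are $\frac12$-strongly monotone and satisfy Assumption 1 with $L=2$.

Fix all indices except $J_r$, and compare with the game in which the $r$th term is deleted. Given the past and the incentive, $x_{-1}$ has the same law in both games. Given also $x_{-1}$, the response $x_1$ is a clipped Gaussian of variance $\tau^2$ whose mean differs by at most $\eta$. By the chain rule, the Kullback–Leibler divergence between the two histories is at most $k\eta^2/(2\tau^2)\le\frac14\log q$. This also bounds the conditional mutual information between $J_r$ and the history.

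By Fano's inequality, any guess of $J_r$ is wrong with probability at least $1-\frac14-\frac{\log2}{\log q}\ge\frac12$. Guess the index of the largest estimated linear coefficient in each block. With probability at least $1/3$, at least $(s-1)/4$ guesses are wrong. Each wrong guess contributes at least $\eta$ to the $\ell_1$ error. The claim follows for some value of $(J_r)_r$. ∎

### C. Proof of Theorem 3

We use the Bohnenblust–Hille inequality [19]: for every complex polynomial $P(u)=\sum_{|\alpha|\le d}b_\alpha u^\alpha$ in any number of variables,

$$|(b_\alpha)|_{2d/(d+1)}\le C_d\sup_{|u|_\infty\le1}|P(u)|,$$

where the supremum is over complex $u$. This form follows from the homogeneous one by adding a variable.

Fix $i$ and let $\beta=\beta(F_i)$. By Taylor's formula, $\sum_\alpha\beta_\alpha u^\alpha=EF_i(X+u)$. Lemma 1 bounds this polynomial by $C$ on the polydisc, so $|\beta|_{2d/(d+1)}\le C$.

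Let $\eta=(\log n/k)^{1/(4d)}$. Obtain $\beta'$ from $\beta$ by setting to zero the entries of magnitude below $\eta^{d+1}$. Then

$$|\beta-\beta'|^2\le C\eta^2,\qquad|\beta'|_1\le C\eta^{1-d}.$$

Let $f'=\theta'^\top\phi$ satisfy $\beta(f')=\beta'$. By (3), $\|F_i-f'\|^2\le C\eta^2$. By (13), $|\theta'|_1\le C\eta^{1-d}\le R$.

For $f=\theta^\top\phi$, the objective in (7) is $E_k[I_if^2-2I_iy_if]$ plus a term independent of $\theta$. By (5), the mean of this expression is $\|I_i(f-F_i)\|^2-\|I_iF_i\|^2$. For all $i$ and all $|\theta|_1\le R$, its deviation from that mean is at most

$$V=R^2\max_{i,\alpha,\gamma}\big|(E_k-E)[I_iX^{\alpha+\gamma}]\big|+2R\max_{i,\alpha}\big|(E_k-E)[I_iy_iX^\alpha]\big|.$$

The centered summands are sub-Gaussian with parameter $C/\sigma$, and each maximum has at most $nm^2$ terms. Hence $EV\le KR^2\sqrt{\log n/k}\le K\eta^2$. Comparing the minimizer with $\theta'$ gives $\max_i\|I_i(\hat F_i-F_i)\|^2\le C\eta^2+2V$. Now apply (4). ∎

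### D. Proof of Theorem 4

**Lemma 5.** *For every vector-valued polynomial $g$ of degree at most $d$ and every $x\in\mathcal X$,*

$$\sum_{|A|\le d}|\mathcal D_Ag(x)|^2\le C\sum_{r=0}^d|\nabla^rg(x)|^2.\tag{15}$$

*Moreover, on $\mathcal X$ we have $|\mathcal DF|^2\le Cn$, and $\mathcal DF$ is $H$-Lipschitz with $H=H(d,L)$.*

*Proof.* Taylor expansion at $x$ gives

$$\mathcal D_Ag(x)=\sum_{\operatorname{supp}\alpha=A}\frac{\partial^\alpha g(x)}{\alpha!}\prod_{j\in A}\big[(x_j^\dagger-x_j)^{\alpha_j}-(1-x_j)^{\alpha_j}\big].$$

The number of nonzero terms and the products are bounded in terms of $d$, and each $\alpha$ occurs for only one $A$. This proves (15). Applying (15) and Lemma 1 to each $F_i$ gives $|\mathcal DF|^2\le Cn$.

The function $\mathcal D_AF$ does not depend on $x_A$. Its derivative in a direction $u$ is therefore

$$\mathcal D_A(DF(\cdot)u)-\sum_{j\in A}u_j\,\mathcal D_A\partial_jF .$$

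By (10) and (15), the squared norms of the first terms sum over $A$ to at most $C|u|^2$. Those of the second terms sum to at most $d\sum_ju_j^2\sum_A|\mathcal D_A\partial_jF|^2\le C|u|^2$, by the same two bounds in the direction $e_j$. ∎

*Proof of Theorem 4.* Consider first a local experiment at $\bar p$. By (15) and Theorem 3, $E|Y-\mathcal DF(X)|^2\le C\varepsilon^2n$. Also $E|X-x^*(\bar p)|^2\le L^2(2\varepsilon^2+\tau^2)n$. By Lemma 5,

$$E|Y-\mathcal DF(x^*(\bar p))|^2\le C(\varepsilon+\tau)^2n.\tag{16}$$

This bound is uniform in $\bar p$, so it holds for adaptively chosen centers.

Next consider an update at level $\rho\le\rho_0$. Put $\Delta=\hat\Gamma-\Gamma(\rho)$, with $\Delta_{i,A}=0$ for $|A|>d$. By (1), the profile $h(\xi)$ is the NE for the incentive equal to $-F_i(h(\xi))$ where $\xi_i=1$ and to $-L$ elsewhere. Compare this incentive with (9), using (8). Clipping does not increase the error because $|F_i|\le L$. Hence

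$$|x^*(\bar p)-h(\xi)|^2\le L^2\sum_i\xi_i\Big(\sum_A\Delta_{i,A}\chi_A(\xi)\Big)^2 .$$

The selection $\xi$ is independent of $\Delta$, and the $\chi_A$ are orthogonal. Given $\Delta$, the $i$th summand has expectation

$$\rho\sum_{A\not\ni i}\big(\Delta_{i,A}+(1-\rho)\Delta_{i,A\cup\{i\}}\big)^2\big(\rho(1-\rho)\big)^{|A|}\le2\rho\sum_A\Delta_{i,A}^2 .$$

By Lemma 5 and the choice of $\rho_0$,

$$E|\mathcal DF(x^*(\bar p))-\mathcal DF(h(\xi))|^2\le2\rho H^2L^2E|\Delta|^2\le\tfrac14E|\Delta|^2.\tag{17}$$

The new error $\Delta^+$ is the average, over the $\lceil\varepsilon^{-2}\rceil$ experiments, of

$$\big[Y-\mathcal DF(x^*(\bar p))\big]+\big[\mathcal DF(x^*(\bar p))-\mathcal DF(h(\xi))\big]+\big[\mathcal DF(h(\xi))-\Gamma(\rho)\big].$$

The last brackets are independent and centered, with second moment at most $Cn$. Minkowski's inequality with (16) and (17) gives

$$(E|\Delta^+|^2)^{1/2}\le\tfrac12(E|\Delta|^2)^{1/2}+C(\varepsilon+\tau)\sqrt n .$$

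Initially $|\Delta|\le C\sqrt n$, so after $\lceil\log_2(1/\varepsilon)\rceil$ updates we have $E|\Delta|^2\le C(\varepsilon+\tau)^2n$. The Lagrange weights in step 3 depend only on $d$ and $\rho_0$. Therefore

$$E|\hat f-F(x^\dagger)|^2\le C(\varepsilon+\tau)^2n .$$

Since $x^\dagger=x^*(-F(x^\dagger))$, each exploitation round has expected squared error at most $C(\varepsilon^2+\tau^2)n$.

An exploration phase lasts at most $C\varepsilon^{-a_1}\log n$ rounds for some $a_1=a_1(d)>0$, and each round costs at most $4n$. Set $b=2/(a_1+2)$. With the prescribed accuracy, an epoch of length $T\ge\log n$ has expected total error at most

$$Cn\big[\varepsilon^{-a_1}\log n+T(\varepsilon^2+\tau^2)\big]\le CnT\big[(\log n/T)^b+\tau^2\big].$$

The last bound is trivial for $T<\log n$. The first $k$ rounds are covered by the epochs of length $2^j\le k$. Summing over these epochs and dividing by $nk$ proves the theorem. ∎
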